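# Parameterized Verification of Data-Aware BPMN with Polynomial Updates, Sums, and Disequality Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend data-aware BPMN with polynomial arithmetic, SUM aggregation, and many-to-many tables of unbounded size. We ask whether a polynomial identity, which may itself contain sums, holds in every reachable state for every catalog. We assume that foreign keys form a forest and that numbers are tested only for disequality. The problem is then decidable under two syntactic conditions. *Gradedness* keeps many-to-many tables out of the control flow and bounds the degree in which they occur. *Summability* prevents bulk updates from making the summed expressions ever more complex. Neither condition bounds the runs, the repository, or the feedback among numeric variables that do not depend on many-to-many tables. Our backward reachability procedure computes an inductive invariant whenever the identity holds, and we bound the complexity of the problem from above and below in the fast-growing hierarchy. Dropping either condition makes the problem undecidable. For summability, the reason is that the Lanczos iteration can simulate zero tests.

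## 1 Introduction

Many correctness requirements on business processes are accounting identities. The stock of a product should equal what was received minus what was shipped, and the debt of a customer should equal the sum of her bills. Such requirements concern unboundedly many tuples, whose values are computed from earlier values over unboundedly many steps.

Parameterized verification of data-aware processes has dealt with these two kinds of unboundedness separately. The DAB model of Calvanese, Ghilardi, Gianola, Montali and Rivkin [5] equips BPMN with a read-only *catalog* and an unbounded read-write *repository*, which supports bulk updates. Safety for all catalogs is decidable under a locality condition [5], and for tree-like schemas in the underlying artifact model [6]. Arithmetic is left as future work in [5]. Relational action bases [11] add it, but inherit their decidable cases from the earlier fragments. The decidable artifact systems with arithmetic of [8, 9] restrict how values propagate between steps, which rules out running totals. Sums over unbounded maps are treated in [10] for individual transitions.

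A second line of research comes from program analysis. Müller-Olm and Seidl [17] use Hilbert's basis theorem to decide polynomial identities for programs with finitely many variables, polynomial assignments, and disequality guards (see also [3]). The restriction on guards is needed, since equality tests give counter machines. Equivariant versions of Hilbert's theorem [7, 1, 12] extend the method to infinitely many variables.

The closest result to ours is that of Ghosh and Lopez [13], who decide zeroness of orbit-finite polynomial automata in this way. Their method essentially covers the special case of our model that has no sums and no tables with several keys. It needs a well-quasi-order on monomials, which fails for variables indexed by pairs, and its updates are finite polynomials. Weighted register automata [4] allow tuples of indices and unbounded sums, but they are linear.

The question of this paper is therefore: *can identities be verified exactly for processes that combine an unbounded repository, iterated nonlinear arithmetic, aggregation, and many-to-many relationships?* We study it for catalogs in which every id type has at most one foreign key, without cycles, and for processes that test numbers only for disequality.

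Our *first contribution* is a positive answer for all such processes that are *graded* and *summable* (Theorem 1). Both conditions can be checked by linear programming. The proof first replaces all sums by finitely many views that can be maintained without further sums, an idea borrowed from higher-order view maintenance [14]. It then runs backward reachability, with polynomial division as the fixpoint test. Termination adapts to forests the leading-monomial argument of [7, 1, 12], in its form for modules [18].

Our *second contribution* concerns complexity. For foreign-key depth $d$, the problem is $\mathbf F_{\Omega_d}$-hard and belongs to $\mathbf F_{\Omega_{2d+2}}$, where $\Omega_1=\omega$ and $\Omega_{i+1}=\omega^{\Omega_i}$ (Theorem 2). The lower bound is derived from [2].

Our *third contribution* is that neither condition can be dropped (Theorem 3). For gradedness this follows from a standard encoding (cf. [16]). For summability it holds even when every table has at most one key. In that setting, polynomial bulk updates without sums are decidable, and so are sums with affine bulk updates. Allowing both sums and the multiplication of one column by another gives undecidability.

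All proofs are in the appendices.

## 2 Data-Aware BPMN with Arithmetic

We call our model *polynomial DAB*, or PDAB. As in [5], a process operates on a catalog, a repository, and case variables.

### 2.1 The Data Schema

**Definition 1.** A *data schema* consists of:

1. a finite set of *id types*, each with at most one *parent type* (its foreign key), without cycles;
2. a finite set of *tables*, each with a list of id types as its key.

The length of the key is the *arity* of the table. A table is either *numeric* or a *flag*, and either *read-only* or *writable*. The *depth* $d$ of the schema is the largest number of types on a chain of parents.

A *forest* is a finite set of typed ids in which every id $c$ whose type has a parent type has a parent $c{\uparrow}$ of that type. A *subforest* is a subset closed under $\uparrow$. A *homomorphism* of forests preserves types and $\uparrow$, and an *embedding* is an injective homomorphism.

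A *snapshot* consists of a forest and a value for every table at every well-typed tuple of its ids. Values are rational numbers, and lie in $\{0,1\}$ for flags. The forest and the read-only tables form the *catalog*. The writable tables of positive arity form the *repository*, and those of arity $0$ are the *case variables*.

**Example 1.** An order-to-cash process has id types Customer, Order and Product, where Customer is the parent type of Order. Its writable tables are:

- $\mathit{Price}$, $\mathit{Stock}$ and $\mathit{In}$ (the quantity received), on products;
- $\mathit{Bill}$ and the flag $\mathit{Shipped}$, on orders;
- $\mathit{Debt}$, on customers;
- $\mathit{Qty}$, on pairs of an order and a product.

**Querying the data.** An *id term* $t$ is a typed id variable followed by zero or more applications of $\uparrow$. *Expressions* are given by

$$e ::= q \mid u \mid T(\vec t\,) \mid [t=t'] \mid e+e \mid e\cdot e \mid \textstyle\sum_y e .$$

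Here $q\in\mathbb Q$, $u$ is a numeric input, and $[t=t']$ is $1$ or $0$ according to whether two terms of the same type are equal. The variable $y$ ranges over all ids of its type. We call $T(\vec t\,)$ and $[t=t']$ *atoms*.

*Conditions* are the expressions built from $0$, $1$, flag atoms and equalities by $1-\varphi$, $\varphi\psi$, and $\varphi\psi+(1-\varphi)\chi$. They take values in $\{0,1\}$.

### 2.2 Tasks and Their Effects

**Definition 2.** An *update specification* consists of id parameters $\vec a$, numeric inputs $\vec u$, a *guard* expression $g(\vec a,\vec u)$, and an *effect*

$$T(\vec x) := e_T(\vec x,\vec a,\vec u)$$

for each writable table $T$. The key variables $\vec x$ are distinct. If $T$ is a flag, then $e_T$ is a condition. Omitted effects leave their tables unchanged.

The update can fire with any ids $\vec a$ and rationals $\vec u$ for which $g\neq0$. Its effects then apply simultaneously at all keys. The catalog does not change. Products and sums of squares express conjunctions and disjunctions of guards. Thus flags and id equalities can be tested in both polarities, whereas numbers can only be tested for disequality.

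**Example 2.** The tasks of our process are listed below, with $v=\sum_y \mathit{Qty}(o,y)\,\mathit{Price}(y)$.

| Update | Guard | Effects |
|---|---|---|
| Supply$(p;n)$ | $1$ | add $[x=p]\,n$ to $\mathit{Stock}(x)$ and to $\mathit{In}(x)$ |
| Reprice$(p;r,s)$ | $1$ | $\mathit{Price}(x):=r\,\mathit{Price}(x)+[x=p]\,s$ |
| AddLine$(o,p;n)$ | $1-\mathit{Shipped}(o)$ | add $[x=o][y=p]\,n$ to $\mathit{Qty}(x,y)$ |
| Ship$(o)$ | $1-\mathit{Shipped}(o)$ | set $\mathit{Shipped}$ at $o$; subtract $\mathit{Qty}(o,x)$ from $\mathit{Stock}(x)$; add $[x=o]\,v$ to $\mathit{Bill}(x)$; add $[x=o{\uparrow}]\,v$ to $\mathit{Debt}(x)$ |
| Interest$(c;r)$ | $1$ | add $[x{\uparrow}=c]\,r\,\mathit{Bill}(x)$ to $\mathit{Bill}(x)$; add $[x=c]\,r\,\mathit{Debt}(x)$ to $\mathit{Debt}(x)$ |

### 2.3 Process Schema and Execution Semantics

Each BPMN block of [5] has finitely many lifecycle states. The control flow can therefore be stored in flags of arity $0$ and advanced by updates, so we omit the diagram from the definition.

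**Definition 3.** A *PDAB* is a data schema with a finite set of update specifications. A snapshot is *initial* if all its writable tables are zero. The catalog of an initial snapshot is arbitrary.

An id-valued case variable is represented by a unary flag that marks its value.

A repository relation with one id attribute and any number of numeric or Boolean attributes is represented by a new id type of rows. The id attribute is the parent of the row, the other attributes are unary tables, and a flag marks the live rows. Insertion takes a row that is not live, and deletion clears the flag. Conditional updates are effects, provided that their filter is a condition and they leave the id attribute unchanged. Since the catalog is arbitrary, the supply of rows is never a limitation. Further id attributes become binary flags.

## 3 Parameterized Verification of Polynomial Identities

### 3.1 The Verification Problem

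**Definition 4.** A *property* is an expression $e(\vec a)$ without numeric inputs. A snapshot is *bad* if $e\ne0$ for some ids $\vec a$. A PDAB is *safe* for $e$ if no bad snapshot is reachable from any initial snapshot.

Safety says that $\forall\vec a.\ e=0$ is an invariant. Taking a lifecycle flag as $e$ gives control-state reachability.

**Example 3.** Our process is safe for

$$\mathit{In}(p)-\mathit{Stock}(p)-\textstyle\sum_y \mathit{Shipped}(y)\,\mathit{Qty}(y,p)
\quad\text{and}\quad
\mathit{Debt}(c)-\textstyle\sum_y[y{\uparrow}=c]\,\mathit{Bill}(y).$$

It becomes unsafe for the first property if the guard of AddLine is removed.

### 3.2 Two Modeling Conditions

The first condition resembles dimensional analysis. Assign to each table a *dimension* $\dim T\in\mathbb N$. Constants, inputs and equalities have dimension $0$. The dimension of other expressions is defined by

$$\dim T(\vec t\,)=\dim T,\qquad \dim(e+e')=\max(\dim e,\dim e'),$$

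$$\dim(e\cdot e')=\dim e+\dim e',\qquad \dim\textstyle\sum_y e=\dim e .$$

**Definition 5.** A PDAB is *graded* if dimensions can be assigned so that:

- **(G1)** every table of arity at least $2$ has positive dimension;
- **(G2)** $\dim e_T\le\dim T$ for every effect;
- **(G3)** every guard has dimension $0$.

The dimension of the property is unrestricted. So is the arithmetic among tables of dimension $0$.

The second condition controls how sums interact with bulk updates. Assign to each table a *load* $\ell(T)\in\mathbb N\cup\{\infty\}$, where only unary flags may have load $0$. For a set $X$ of id variables, put $\ell_X(e)=0$ if no variable of $X$ is free in $e$. Otherwise put

$$\ell_X(T(\vec t\,))=\ell(T),\qquad \ell_X([t=t'])=0,\qquad \ell_X(e+e')=\max(\ell_X(e),\ell_X(e')),$$

$$\ell_X(e\cdot e')=\ell_X(e)+\ell_X(e'),\qquad \ell_X(\textstyle\sum_y e)=1+\ell_{X\cup\{y\}}(e).$$

**Definition 6.** A PDAB is *summable* with a property if loads can be assigned so that:

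- **(S1)** $\ell_{\vec x}(e_T)\le\ell(T)$ for every effect $T(\vec x):=e_T$;
- **(S2)** $\ell_{\{y\}}(e)<\infty$ for every subexpression $\sum_y e$ of a guard, an effect, or the property.

If there are no sums, load $\infty$ everywhere satisfies both clauses.

Load $0$ on unary flags and $1$ elsewhere permits arbitrary sums in guards and properties, together with *affine bulk updates*. In such an update, a new entry is an affine combination of old entries that mention its key variables. The coefficients may depend on the key through unary flags and equalities. They may also contain arbitrary expressions that do not mention the key, including sums and nonlinear terms. Summability never restricts effects on case variables beyond (S2).

Both conditions can be checked by linear programming, with one unknown per table and per subexpression. For summability, first give load $\infty$ to every table that (S1) and (S2) do not force to be finite. Rational solutions scale to integer ones.

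**Example 4.** Give dimension $1$ to $\mathit{Qty}$, $\mathit{Stock}$, $\mathit{Bill}$ and $\mathit{Debt}$, and dimension $0$ to the other tables. Give load $0$ to $\mathit{Shipped}$ and load $1$ to the other tables. This shows that our process is graded, and summable with every property.

### 3.3 Verification Results

Recall that every PDAB has a forest-shaped catalog and disequality guards.

**Theorem 1.** *Safety is decidable for graded PDABs that are summable with the given property. Moreover, one can compute a finite conjunction of identities $\forall\vec x.\ e_i=0$ that holds exactly in the snapshots from which no bad snapshot is reachable. If the PDAB is safe, this conjunction is an inductive invariant that proves it.*

Each condition removes one obstacle to termination. Summability ensures that only finitely many different sums are needed to express all iterated preimages. Gradedness ensures that each monomial in these preimages contains boundedly many entries of many-to-many tables. These entries can be recorded by finitely many marks on a forest, and marked forests of bounded depth are well-quasi-ordered.

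The theorem also lets us discover identities.

**Corollary 1.** *Let a graded PDAB be summable with the property $e_1+\dots+e_n$. One can compute a basis of the space of all $\vec c\in\mathbb Q^n$ such that the PDAB is safe for $c_1e_1+\dots+c_ne_n$.*

The next theorem uses the fast-growing complexity classes $\mathbf F_\alpha$ of [20].

**Theorem 2.** *For schemas of fixed depth $d\ge1$, safety of graded PDABs that are summable with the property is in $\mathbf F_{\Omega_{2d+2}}$. It is $\mathbf F_{\Omega_d}$-hard, even without sums and with only flags of arity at most $1$.*

Finally, both conditions are needed.

**Theorem 3.** *Safety is undecidable for each of the following classes, already with a single id type and a property without sums:*

1. *graded PDABs whose tables all have arity at most $1$;*
2. *PDABs without sums that have one binary flag and otherwise only flags of arity at most $1$, when any one of (G1), (G2), (G3) is waived and the other two are kept.*

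In the first case, the only obstacle to summability is a bulk update that multiplies a column by a read-only column. With it, a process can generate pairwise orthogonal columns $\pi_1,\pi_2,\dots$. The *disequality* $\sum_y\pi_i(y)\pi_j(y)\ne0$ then tests the *equality* $i=j$.

## 4 Conclusion and Discussion

For forest-shaped catalogs and disequality guards, we have shown that polynomial identities of graded, summable processes can be verified for all catalogs at once. The class includes running totals, bulk repricing, and sums over many-to-many tables. It is incomparable with the local DABs of [5], which have no arithmetic but may branch on several foreign keys of one tuple.

On the modeling side, the main limitation concerns guards. Numeric equality tests, order tests, and tests of positive dimension are outside the class. Replacing such tests by *true* adds behaviours, so a verdict of safety remains valid, but a counterexample may be spurious. Restricting inputs and numeric catalog entries to an infinite subset of $\mathbb Q$, such as the positive integers, changes no verdict. The proofs only use the fact that a nonzero polynomial does not vanish on all tuples from such a set.

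On the foundational side, the gap between $\Omega_d$ and $\Omega_{2d+2}$ remains open. On the experimental side, we have not implemented the procedure. Its main loop needs only substitution, forest embedding, and polynomial division.

## A Proof of Theorem 1

Fix a graded PDAB that is summable with the property, together with its dimensions and loads. Bound variables are renamed whenever this is needed to avoid clashes. All constructions below are effective.

### A.1 Eliminating Sums

A *source expression* is a subexpression of a guard, an effect, or the property. By (S2), there is $L\in\mathbb N$ such that $1+\ell_{\{y\}}(e)\le L$ for every source expression $\sum_y e$. Let $k$ be the largest arity of a table.

A *query* is an expression $Q=\sum_{y_1}\cdots\sum_{y_m}A_1\cdots A_n$, where the $A_i$ are atoms and $m,n\ge0$. Its *load* is $m$ plus the loads of its factors, where $T(\vec t\,)$ counts $\ell(T)$ and an equality counts $0$. A *view* is a query with $m\geq 1$ that has:

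- load at most $L$, and no repeated factor of load $0$;
- at most $L(d+k)$ free variables;
- at most one free variable if its dimension is $0$.

Up to renaming, there are finitely many views. We treat each view as a new writable numeric table, whose key is its list of free variables and whose dimension is that of the query. By the last clause, (G1) still holds.

**Lemma 1.** *Every query $Q$ of load at most $L$ is equivalent to a product of atoms and of views applied to id terms. The dimension of this product is at most $\dim Q$.*

*Proof.* Consider all id terms over the variables of $Q$. Take the least equivalence on them that contains the equalities of $Q$ and is compatible with $\uparrow$. Its classes form a forest $G$. Call a class $c$ *anchored* if it contains a term over a free variable, and choose such a term $t_c$. The anchored classes form a subforest.

Let $E$ be the product of all $[t=t']$ such that $t$ and $t'$ are equivalent terms over free variables. If $E=0$, then $Q=0$. If $E=1$, the free variables define a homomorphism from the anchored classes to the forest of the snapshot. The assignments to the bound variables that satisfy the equalities of $Q$ then correspond bijectively to the extensions of this homomorphism to $G$.

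Link two unanchored classes if one is the parent of the other, or if both contain arguments of the same table atom. The sum over all extensions factors along the connected components of this graph. Hence $Q$ is the product of:

- the expression $E$;
- the table atoms whose arguments are all anchored, rewritten with the terms $t_c$;
- one factor for each component $K$, namely the sum, over the maps on $K$ that respect types and $\uparrow$, of the product of the table atoms with an argument in $K$.

We write the factor of $K$ as a view. Its bound variables are those of $Q$ whose class lies in $K$. Every class $c\in K$ contains a term $s_c$ over one of these variables, because descendants of an unanchored class are unanchored.

For every anchored class $c$ that is the parent of a class in $K$, or contains an argument of a table atom meeting $K$, let $s_c$ be a new free variable. The factors of the view are:

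- the table atoms meeting $K$, with each argument of class $c$ replaced by $s_c$;
- the equality $[y=s_c]$ for each of its bound variables $y$, where $c$ is the class of $y$;
- the equality $[s_c{\uparrow}=s_{c\uparrow}]$ for each $c\in K$ that has a parent.

The assignments satisfying these equalities correspond exactly to the maps on $K$ described above. Factors of load $0$ take values in $\{0,1\}$, so we can delete their repetitions.

This query has load at most $L$. Since $|K|\le Ld$, at most $Ld$ free variables come from parents. Every other free variable comes from an atom of arity at least $2$. Such atoms have positive load, so they contribute at most $Lk$ variables.

If the query has dimension $0$, then all its table atoms are unary by (G1). In that case $K$ is connected by parent edges alone. It therefore has a single topmost class, and the query has at most one free variable.

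So the query is a view. Substituting $t_c$ for each free variable $s_c$ gives the factor of $K$. Each table atom of $Q$ has been used at most once, so the dimension has not increased. ∎

**Lemma 2.** *Suppose $\ell_X(e)<\infty$. Then $e$ is equivalent to a finite sum of products $e'\cdot Q$ such that:*

1. *$e'$ is a product of subexpressions of $e$ whose free id variables are free in $e$ and lie outside $X$;*
2. *$Q$ is a query of load at most $\ell_X(e)$;*
3. *$\dim e'+\dim Q\le\dim e$.*

*Proof.* We use induction on $e$. If no variable of $X$ is free in $e$, take $e'=e$ and $Q=1$. Otherwise, if $e$ is an atom, take $e'=1$ and $Q=e$. For $e_1+e_2$, add the two expansions. For $e_1\cdot e_2$, multiply them out. A product of two queries is a query, and loads and dimensions add.

For $\sum_y e_1$, expand $e_1$ with respect to $X\cup\{y\}$. The factors $e'$ do not contain $y$, so they can be moved out of the sum. Each query gains one bound variable. ∎

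**Lemma 3.** *Every source expression is equivalent to a sum-free expression over tables and views, of no greater dimension. For every view $V(\vec z)$ and every update, the value of $V$ after the update is given by a sum-free expression in $\vec z,\vec a,\vec u$ over the old tables and views. This expression has dimension at most $\dim V$.*

*Proof.* The first claim is proved by induction on size, and only the case $\sum_y e$ needs an argument. Expand $e$ by Lemma 2 with $X=\{y\}$. This gives a sum of terms $e'\cdot\sum_y Q$, where $\sum_yQ$ has load at most $L$. Apply the induction hypothesis to the factors of $e'$, and Lemma 1 to $\sum_yQ$.

For the second claim, consider each atom $T(\vec t\,)$ of $V$ with $T$ writable. Its load is finite, so by (S1) we can expand $e_T$ by Lemma 2 with $X=\vec x$. Substitute $\vec t$ for $\vec x$, put the result in place of the atom, and multiply out.

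The free id variables of the factors $e'$ are parameters of the update, so these factors move outside the summations of $V$. By (S1), each remaining query has load at most that of $V$. By (G2), each term has dimension at most $\dim V$. Now apply the first claim to the factors of each $e'$, and Lemma 1 to the queries. ∎

Add the views to the schema with the effects given by Lemma 3, and rewrite the guards, the effects and the property. We obtain a graded PDAB and a property without sums. From a snapshot in which the views have their defined values, the new PDAB has the same runs as the old one, and the views keep their defined values.

### A.2 Backward Reachability

In this subsection the PDAB is graded and there are no sums. Let $W$ be the dimension of the property.

An *ordered forest* has a linear order on its roots and on the children of each id. A *cube* is a pair $(F,p)$, where $F$ is an ordered forest and $p$ is a polynomial over $\mathbb Q$ in the indeterminates $T(\vec c)$, with $\vec c$ in $F$. A snapshot *satisfies* the cube if $p$ is nonzero under some embedding of $F$ into its forest. These embeddings ignore the order. The dimension of a cube is the largest dimension of a monomial of $p$.

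Once the id variables of a sum-free expression are assigned in $F$, its equalities can be evaluated in $F$. What remains is a polynomial in the indeterminates and the numeric inputs. Since embeddings are injective, this polynomial gives the value of the expression under every embedding of $F$.

In particular, the bad snapshots are described by finitely many cubes of dimension at most $W$. We take one cube for each isomorphism type of an assignment to the variables of the property, together with the forest that it generates. Forests are ordered arbitrarily.

**Lemma 4.** *The preimage of a cube $(F,p)$ under an update is a finite union of cubes of no greater dimension.*

*Proof.* List, up to isomorphism, all forests $F'\supseteq F$ with an assignment of the parameters $\vec a$ such that $F'$ is generated by $F$ and $\vec a$. For each of them, let $q$ be the polynomial obtained from $p$ by replacing every writable $T(\vec c)$ with $e_T(\vec c,\vec a,\vec u)$, and multiplying by the guard.

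A snapshot lies in the preimage iff some such $q$ is nonzero under some embedding of $F'$, for some $\vec u$. Regard $q$ as a polynomial in $\vec u$. Suitable inputs exist iff one of its coefficients is nonzero under the embedding. So we take one cube on $F'$ for each coefficient. By (G2) and (G3), the dimension does not increase. ∎

**Division.** Order the ids of $F$ in depth-first preorder. Order the indeterminates by table name and then lexicographically by key. Order the monomials by dimension, then by degree, and then lexicographically. This is a well-order compatible with multiplication. We write $\operatorname{lm}p$ for the largest monomial of $p$.

An *ordered embedding* $\iota$ is an embedding that preserves the orders on roots and siblings. It preserves preorder, and therefore $\operatorname{lm}(\iota p)=\iota(\operatorname{lm}p)$.

To *reduce* $(F,p)$ by a list $B$ of nonzero cubes, repeat the following step while $p\ne0$ and the step is possible:

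> Find $(F',p')\in B$ and an ordered embedding $\iota:F'\to F$ such that $\iota(\operatorname{lm}p')$ divides $\operatorname{lm}p$. Subtract from $p$ the product of $\iota p'$ with a term, chosen so that the leading term of $p$ cancels.

Each step decreases the leading monomial. Hence reduction terminates and does not increase the dimension.

In a snapshot that satisfies no cube of $B$, the polynomial $\iota p'$ vanishes under every embedding of $F$. Therefore:

> (∗) A cube and its reduction are equivalent on all snapshots that satisfy no cube of $B$.

**The procedure.** Start with an empty list $B$ and a queue holding the cubes of the bad snapshots. While the queue is nonempty, remove a cube and reduce it by $B$. If the result is nonzero, append it to $B$ and enqueue its preimages under all updates.

**Lemma 5.** *The procedure terminates. The final list $B$ describes exactly the snapshots from which a bad snapshot is reachable.*

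*Proof.* By (∗) and induction, a bad snapshot is reachable from every snapshot that satisfies a cube in $B$ or in the queue. Also by (∗), every cube removed from the queue is contained in the union of $B$ once it has been processed. On termination, this union therefore contains the bad snapshots and is closed under preimages. This proves correctness.

For termination, note that all cubes have dimension at most $W$. We encode each $(F,p)\in B$ by a labelled tree that depends only on $F$ and $m=\operatorname{lm}p$. By (G1), $m$ has at most $W$ factors of arity at least $2$, counted with multiplicity. List these factors in some order. Add a top node above the roots of $F$, and give each node a colour and a vector:

- The colour of an id $c$ records its type and all pairs $(i,j)$ such that $c$ is the $j$th key of the $i$th listed factor. Its vector records the exponents in $m$ of the unary indeterminates $T(c)$.
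- The colour of the top node records the sequence of table names of the listed factors. Its vector records the exponents in $m$ of the indeterminates of arity $0$.

The colours come from a fixed finite set $\Gamma$. The vectors lie in $\mathbb N^s$, where $s$ is the number of tables. Thus the tree is an element of $A_d$, where

$$A_0=\Gamma\times\mathbb N^s,\qquad A_{i+1}=\Gamma\times\mathbb N^s\times A_i^* .$$

Order colours by equality, products componentwise, and sequences by subsequence embedding. By the lemmas of Dickson and Higman, $A_d$ is well-quasi-ordered.

Suppose that the tree of $(F,m)$ is below the tree of $(F',m')$. This gives an ordered embedding $\iota:F\to F'$. The colours ensure that $\iota$ maps the $i$th listed factor of $m$ to the $i$th listed factor of $m'$. The vectors ensure that all other exponents of $\iota m$ are at most those of $m'$. Hence $\iota m$ divides $m'$.

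Every cube of $B$ has been reduced by the earlier ones. So no tree in the sequence is below a later one, and $B$ is finite. Each cube of $B$ adds finitely many cubes to the queue, so the procedure stops. ∎

### A.3 Checking the Initial Snapshots

We return to the original PDAB and interpret the views by their definitions.

**Lemma 6.** *It is decidable whether some initial snapshot satisfies a given cube $(F,p)$.*

*Proof.* Unfold the views. Then $p$ becomes a linear combination of queries whose free variables denote ids of $F$. Let $N$ bound the number of bound variables in each query.

Suppose that $p\neq0$ in an initial snapshot with forest $C$, and identify $F$ with its image in $C$. For a subforest $Y$ with $F\subseteq Y\subseteq C$, let $\operatorname{val}(Y)$ be the value of $p$ in the restriction of the snapshot to $Y$. This restriction is again initial. Let $\mu(Y)$ be the total contribution of those summands whose assignment, together with $F$, generates exactly $Y$. Then

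$$\operatorname{val}(Y)=\sum_{F\subseteq Y'\subseteq Y}\mu(Y'),\qquad\text{and}\qquad \mu(Y)=0\ \text{ if } |Y|>|F|+Nd .$$

Since $\operatorname{val}(C)\ne0$, there is a minimal $Y$ with $\mu(Y)\ne0$. For this $Y$ we have $\operatorname{val}(Y)=\mu(Y)\ne0$.

It therefore suffices to enumerate the extensions of $F$ by at most $Nd$ ids, together with the values of the read-only flags. In each case we set the writable tables to zero, and test whether $p$ is a nonzero polynomial in the read-only numeric entries. ∎

*Proof of Theorem 1.* Eliminate sums by Lemma 3 and compute $B$ by Lemma 5. The PDAB is safe iff no initial snapshot satisfies a cube of $B$, which Lemma 6 decides.

For a cube $(F,p)$, take one variable $x_c$ for each id $c$ of $F$. Let $\delta_F$ be the product of all $[x_c{\uparrow}=x_{c\uparrow}]$ and of all $1-[x_c=x_{c'}]$ for distinct ids $c,c'$ of the same type. The negation of the cube is $\forall\vec x.\ \delta_F\cdot p=0$. The conjunction of these identities, with the views unfolded, is the required formula. ∎

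*Proof of Corollary 1.* Maintain a space $U$ that contains all safe coefficient vectors, starting with $\mathbb Q^n$. Check a basis of $U$ by Theorem 1. If every basis vector is safe, return the basis.

Otherwise, enumerate runs until a reachable snapshot and an assignment violating one of the basis vectors are found. Intersect $U$ with the hyperplane $\sum_i c_ie_i=0$ determined by the values of the $e_i$ there. This lowers the dimension of $U$, so it happens at most $n$ times. ∎

## B Proof of Theorem 2

**Upper bound.** Let $n$ be the size of the input. We first show that the time spent while $|B|\le i$ is bounded by a primitive recursive function of $n$ and $i$. This is clear for Lemmas 3, 4 and 6, so only reduction needs an argument.

Suppose that $p$ and all polynomials of $B$ have degree at most $D$. Throughout the reduction of $p$, every monomial of dimension $W-j$ has degree at most $(j+1)D$. Indeed, a monomial introduced by a step either has the same dimension as the cancelled one and no greater degree, or has smaller dimension and degree greater by at most $D$. So the number of steps is at most the number of monomials over $F$ of degree at most $(W+1)D$.

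Next we turn the sequence of trees from Lemma 5 into a descending sequence of ordinals, using the residual method of [21]. A *shape* is, inductively, a finite disjoint sum of finite products of orders $\sigma^*$, where each $\sigma$ is a shape. Empty sums and products are allowed. Since $\mathbb N$ is the star of the empty product, $A_d$ is a shape. With $\oplus$ denoting natural sum, put

$$o\Big(\sum_i\prod_j\sigma_{ij}^*\Big)=\bigoplus_i\omega^{\bigoplus_j\omega^{o(\sigma_{ij})}} .$$

By induction, $o(A_d)<\Omega_{2d+3}$.

For an element $a$ of a shape $\tau$, we construct a shape $\tau/a$ with $o(\tau/a)<o(\tau)$. We also construct a map $\rho$ from $\{b\in\tau: a\not\le b\}$ to $\tau/a$ such that $\rho(b)\le\rho(b')$ implies $b\le b'$. The construction is by induction on the nesting of stars.

Keep all summands of $\tau$ except the summand $\prod_j\sigma_j^*$ that contains $a$. If $b$ lies in this summand and $a\not\le b$, then $a_j\not\le b_j$ for some $j$. Write $a_j=s_1\cdots s_m$. The greedy embedding of $a_j$ into $b_j$ fails at some letter $s_i$. This gives a factorization $b_j=w_1t_1w_2\cdots t_{i-1}w_i$, where the $t_l$ are letters and no letter of $w_l$ is above $s_l$. Using the induction hypothesis, map $b$ into the product in which $\sigma_j^*$ is replaced by

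$$(\sigma_j/s_1)^*\times\sigma_j\times\cdots\times\sigma_j\times(\sigma_j/s_i)^* .$$

Take the sum over all $j$ and $i$, and distribute products over sums. The resulting map reflects the order, because embeddings of the factors concatenate. In each new summand, $\sigma_j^*$ has been replaced by finitely many stars of shapes whose ordinals are below $o(\sigma_j)$. Hence $o(\tau/a)<o(\tau)$. The nesting of stars does not grow, and the construction is primitive recursive.

Apply this construction to the first tree, map the later trees by $\rho$, and repeat. We obtain $|B|+1$ strictly descending ordinals below $\alpha=\Omega_{2d+3}$. Choose a strictly increasing primitive recursive function $h$ with $h(x)>x$, and put $n'=h(n)$. We can take $h$ so large that $h^i(n')$ bounds both the Cantor normal form coefficients of the $i$th ordinal and the time spent while $|B|\le i$.

By [19, Theorem 3.3], a descending sequence below $\alpha$ whose coefficients are bounded in this way has length at most the Cichoń function value $h_\alpha(n')$. The running time is therefore at most

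$$h^{h_\alpha(n')}(n')=h^{\alpha}(n')=F_{h,\Omega_{2d+2}}(n'),$$

where $h^\alpha$ is the Hardy function and $F_{h,\beta}=h^{\omega^\beta}$ is the fast-growing function with base $h$. By [20, Corollary 4.3], a strictly increasing primitive recursive base does not change the class $\mathbf F_\beta$ when $\beta\ge\omega$. This proves the upper bound.

**Lower bound.** The configurations of a nested reset counter system of order $d$ are finite unordered labelled trees of height at most $d$. A transition chooses a path from the root with prescribed labels and relabels it. It may also do one of the following:

- extend the path by new nodes;
- remove the subtree at a non-root node of the path;
- remove all subtrees rooted at children of its last node that have a given label.

Coverability asks whether a given tree can reach a tree into which a target tree embeds, preserving the root, the edges and the labels. This problem is $\mathbf F_{\Omega_d}$-complete [2, Theorem 2].

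Take a chain of $d$ id types. Store the label of the root in flags of arity $0$. For each type, take one unary flag per label and a flag $\mathit{Used}$ that is never cleared. The represented tree consists of the root and of the labelled ids whose ancestors are all labelled.

A first update writes the initial tree on distinct ids. The update for a transition takes the ids of the path as parameters. Its guard checks the parent relation and the labels of existing nodes, and checks that new nodes are unused. Its effects relabel the path and mark it as used. To remove a subtree, the update clears the label of its top id. A reset clears the given label on all children of the last node, which is a bulk update.

The used ids always form a subforest. So new nodes have no old descendants, and removed nodes never return. Every run of the PDAB therefore represents a run of the counter system, and every finite run of the counter system is represented over a large enough forest. The embedding of the target is a product of flags, equalities and negated equalities, which we take as the property. Dimension $0$ and load $\infty$ everywhere satisfy both conditions. ∎

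## C Proof of Theorem 3

We reduce from the halting problem for two-counter machines, started with both counters at zero. Control states are stored in flags of arity $0$. Unless stated otherwise, the property is the flag of the halting state.

**Part 1.** Let $\lambda$ be a read-only numeric unary table. Regard unary tables as vectors, multiply them pointwise, and write $\langle f,f'\rangle=\sum_y f(y)f'(y)$.

Let $\pi_m$ be the component of $\lambda^m$ orthogonal to $1,\lambda,\dots,\lambda^{m-1}$. These vectors are pairwise orthogonal. By the Vandermonde determinant, $\pi_m\ne0$ iff $\lambda$ takes more than $m$ distinct values.

For $j\le m-2$ we have $\langle\lambda\pi_m,\pi_j\rangle=\langle\pi_m,\lambda\pi_j\rangle=0$. So, for $m\ge1$ and $\pi_m\ne0$, we obtain the three-term recurrence of the Lanczos iteration [15]:

$$\pi_{m+1}=\lambda\pi_m-\frac{\langle\lambda\pi_m,\pi_m\rangle}{\langle\pi_m,\pi_m\rangle}\,\pi_m-\frac{\langle\lambda\pi_m,\pi_{m-1}\rangle}{\langle\pi_{m-1},\pi_{m-1}\rangle}\,\pi_{m-1}.$$

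A *head* is a pair $(P,R)$ of writable numeric unary tables. It is *at position* $m\ge1$ if $P$ and $R$ are nonzero vectors proportional to $\pi_m$ and $\pi_{m-1}$, respectively. A head is initialized by $R:=1$ and $P:=\langle1,1\rangle\lambda-\langle\lambda,1\rangle$. It is advanced by the simultaneous effects $R:=P$ and

$$P:=\langle P,P\rangle\langle R,R\rangle\,\lambda P-\langle\lambda P,P\rangle\langle R,R\rangle\,P-\langle\lambda P,R\rangle\langle P,P\rangle\,R .$$

Each initialization and each advance is followed by a step with guard $\langle P,P\rangle$. If this step fires, then an initialized head is at position $1$. By the recurrence, an advanced head has moved from position $m$ to position $m+1$.

Represent each counter by two heads $(P_1,R_1)$ and $(P_2,R_2)$ and a numeric case variable $z$. The value of the counter is the position of the first head minus that of the second, and $z$ holds the same value. All heads are initialized at the start. The instructions are simulated as follows:

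- An increment advances the first head and adds $1$ to $z$.
- A decrement has guard $z$, advances the second head, and subtracts $1$ from $z$.
- A zero test has guard $\langle P_1,P_2\rangle$, which is nonzero iff the two positions are equal.

Every run of the PDAB thus simulates the machine correctly until it blocks. Conversely, a halting computation is simulated to its end whenever $\lambda$ takes sufficiently many distinct values. So the PDAB is unsafe iff the machine halts. All tables have arity at most $1$, so dimension $0$ everywhere makes the PDAB graded.

**Part 2.** The process first builds a list. It picks an id and marks it with unary flags $\mathit{First}$, $\mathit{Last}$ and $\mathit{Used}$. It then repeats an update with guard $\mathit{Last}(a)(1-\mathit{Used}(b))$. This update sets the binary flag $\mathit{Next}$ at $(a,b)$, marks $b$ as used, and moves $\mathit{Last}$ to $b$. Hence $\mathit{Next}$ is a simple path, which can be arbitrarily long.

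Each counter is a unary flag $P$ that marks one id of the path, initially the first. An increment has guard $P(a)\mathit{Next}(a,b)$, a decrement has guard $P(a)\mathit{Next}(b,a)$, and both move $P$ to $b$. A zero test has guard $P(a)\mathit{First}(a)$. The halting state is reachable iff the machine halts.

With dimension $0$ everywhere, only (G1) fails. With $\dim\mathit{Next}=1$ and all other dimensions $0$, only (G3) fails.

For the remaining case, remove the factors $\mathit{Next}$ from the guards. Multiply them instead into a flag $\mathit{ok}$ of arity $0$, which is set at the start, and multiply the property by $\mathit{ok}$. Then $\mathit{ok}$ stays set exactly along the runs of the previous PDAB. With $\dim\mathit{Next}=1$ and all other dimensions $0$, only (G2) fails. ∎
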